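# A Short Proof of the Sharp Bounds for Average Treatment Effects with a Monotone Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of Park's (2025) sharp bounds for arm-specific means and average treatment effects under a monotone instrumental variable and monotone treatment response. The lower and upper envelopes of all the potential outcomes form a single totally ordered family of random variables, and in such a family an inequality between means holds unit by unit. Interpolating between neighboring members therefore produces a population with any admissible conditional means. This step replaces both algorithms of the original proof, including the one for conditional monotone treatment selection. It also covers countably many treatments.

**Keywords:** Monotone Instrumental Variables, Monotone Treatment Response, Sharp Bounds

**JEL classification:** C14, C21

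## 1 Introduction

Monotonicity is among the most common restrictions in partial identification. Manski (1997) showed that monotone treatment response confines each unit's potential outcomes between two observable envelopes. Manski and Pepper (2000) added a monotone instrumental variable and bounded the mean outcome under each treatment; see also Manski (2003). These bounds are easily seen to be valid. Sharpness is harder because one assumption restricts individuals, the other restricts averages, and a single population must satisfy both at every treatment level.

Park (2025) pointed out that the earlier sharpness argument leaves this step open. That paper supplied a construction, derived the sharp bound for the average treatment effect (ATE), and extended it to the conditional monotone treatment selection assumption discussed by Lafférs (2013). Its proof reduces sharpness to realizing a prescribed array of conditional means. The realization problem is then written as a constrained matrix equation and solved row by row, with earlier rows revised whenever the next one cannot be filled. The extension requires a second algorithm. I know of no other proof of these closed-form ATE bounds. Computational treatments express such assumptions as linear programs or systems of linear inequalities (Lafférs 2013, 2019; Goff and Mbakop 2025).

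This paper solves the realization problem by interpolation. Every lower envelope lies below every upper envelope, even when the two belong to different treatments, so all the envelopes form one chain. Each potential outcome is placed on this chain at the point that has the prescribed mean. The individual restrictions then follow from the order of the means. Nothing is revised, and the same construction serves both sets of assumptions.

Several ingredients are borrowed. The envelopes come from Manski (1997), and the cell means used under monotone selection come from Manski and Pepper (2000). The two propositions, the reduction to arrays of conditional means, and the extremal values of those means are taken from Park (2025). Mixing two extreme populations to reach intermediate values is standard; Honavar, Zhang and Liu (2026) give a recent exposition. The contribution here is to interpolate along the common chain, together with a single formula that replaces the case analysis for the lower ATE bound. The proofs invoke no result from these papers.

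## 2 Theoretical Results

A population consists of potential outcomes $Y(d,z)$, potential treatments $D(z)$ and an instrument $Z$. The treatment set $\mathcal D$ and the instrument set $\mathcal Z$ are totally ordered and finite or countable, and $p_z=\mathrm P[Z=z]>0$ for each $z$. The researcher knows the law of $(Y,D,Z)$, where $D=D(Z)$ and $Y=Y(D,Z)$. This law is generated by a population satisfying the assumptions in force. A bound is *sharp* if it is exactly the set of values taken by the parameter over all such populations. "Increasing" always means weakly increasing.

**Assumption 1** (SUTVA). *A unit's outcome depends only on its own treatment and instrument.*

**Assumption 2** (Exclusion restriction). *$Y(d,z)$ does not depend on $z$, and is written $Y(d)$.*

**Assumption 3** (Bounded outcomes). *Every potential outcome lies in $[\underline y,\overline y]$.*

**Assumption 4** (MTR: monotone treatment response). *For every unit, $Y(d)$ is increasing in $d$.*

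**Assumption 5** (MIV: monotone instrumental variable). *For every $d$, $\mathbb E[Y(d)\mid Z=z]$ is increasing in $z$.*

Define the lower and upper envelopes

$$
A_d=\begin{cases}Y & D\le d\\ \underline y & D>d,\end{cases}
\qquad
B_d=\begin{cases}Y & D\ge d\\ \overline y & D<d.\end{cases}
\tag{1}
$$

They satisfy

$$
A_d\le A_e\le Y\le B_d\le B_e\quad\text{for } d\le e,
\qquad
A_d=Y=B_d\quad\text{on }\{D=d\}.
\tag{2}
$$

Their means given $Z=z$ are, respectively,

$$
a_{d,z}=m^-_{d,z}\pi^-_{d,z}+\underline y\,(1-\pi^-_{d,z}),
\qquad
b_{d,z}=m^+_{d,z}\pi^+_{d,z}+\overline y\,(1-\pi^+_{d,z}).
$$

Here $\pi^-_{d,z}=\mathrm P[D\le d\mid Z=z]$ and $m^-_{d,z}=\mathbb E[Y\mid D\le d,Z=z]$, while $\pi^+_{d,z}$ and $m^+_{d,z}$ use the event $D\ge d$. A product $m\pi$ is zero when $\pi=0$.

**Proposition 1** (Park 2025). *Let*

$$
s_{d,z}=\sup_{z'\le z}a_{d,z'},\qquad i_{d,z}=\inf_{z'\ge z}b_{d,z'},
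$$

$$
L_d=\sum_z p_z\,s_{d,z},\qquad U_d=\sum_z p_z\,i_{d,z},\qquad
L_{d,d'}=\sum_z p_z\max(s_{d,z}-i_{d',z},0).
$$

*If Assumptions 1–5 hold, the following bounds are sharp for every $d$ and every $d'<d$:*

$$
\mathbb E[Y(d)]\in[L_d,U_d],\qquad
\mathbb E[Y(d)-Y(d')]\in[L_{d,d'},\,U_d-L_{d'}].
$$

The original statement also allows $d'=d$. That case must be set aside, since the effect is then zero while $U_d-L_d$ may be positive.

*Proof of validity.* Put $n_{d,z}=\mathbb E[Y(d)\mid Z=z]$. Assumptions 3 and 4 give $A_d\le Y(d)\le B_d$, so $a_{d,z}\le n_{d,z}\le b_{d,z}$. MIV then gives

$$
s_{d,z}\le n_{d,z}\le i_{d,z}.
\tag{3}
$$

For $d'<d$, MTR and (3) imply

$$
\max(s_{d,z}-i_{d',z},0)\le n_{d,z}-n_{d',z}\le i_{d,z}-s_{d',z}.
\tag{4}
$$

Average (3) and (4) over $z$. ■

Sharpness rests on the next lemma, which is applied within each stratum $Z=z$. The remaining proofs follow the references.

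**Lemma 1.** *Let $Y$, $A_d$ and $B_d$, $d\in\mathcal D$, be any integrable random variables satisfying (2). Let the numbers $n_d$ be increasing in $d$, with $\mathbb E A_d\le n_d\le\mathbb E B_d$. Then there are random variables $W_d$ with $\mathbb E W_d=n_d$ such that, almost surely,*

$$
A_d\le W_d\le B_d\qquad\text{and}\qquad W_d\le W_e\quad\text{for }d\le e.
$$

For treatments $1,\dots,K$, the construction joins

$$
A_1\le A_2\le\cdots\le A_K=Y=B_1\le B_2\le\cdots\le B_K
$$

by line segments and takes $W_d$ to be the point on this path with mean $n_d$. No unit's outcome falls along the path, so ordered means give ordered outcomes.

Because the lemma uses only (2), other envelopes can be substituted. This handles the following restriction on selection.

**Assumption 6** (cMTS: conditional monotone treatment selection). *For every $d$ and $z$, $\mathbb E[Y(d)\mid D=e,Z=z]$ is increasing in $e$.*

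The corresponding bounds involve the cell means $m_{d,z}=\mathbb E[Y\mid D=d,Z=z]$. For these to be defined, every cell is taken to have positive probability, and the observed and potential outcomes to be integrable. I also take each $m_{d,Z}$ to be integrable, so that the bounds are finite. This is automatic when $\mathcal Z$ is finite, and the last section treats the case where it fails.

**Proposition 2** (Park 2025). *If Assumptions 1, 2 and 4–6 hold, the conclusion of Proposition 1 holds with*

$$
a_{d,z}=m^-_{d,z}\pi^-_{d,z}+m_{d,z}(1-\pi^-_{d,z}),
\qquad
b_{d,z}=m^+_{d,z}\pi^+_{d,z}+m_{d,z}(1-\pi^+_{d,z}).
$$

The only further fact needed is that interpolation preserves monotone selection.

**Lemma 2.** *In Lemma 1, suppose that $\mathrm P[D=e]>0$ for all $e$, and that $\mathbb E[X\mid D=e]$ is increasing in $e$ for every $X$ among $Y$, $A_d$ and $B_d$. Then the $W_d$ can be chosen to have this property too.*

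## 3 Numerical Example

This section carries out the construction for an artificial population. Let $D$ and $Z$ take values in $\{1,2,3\}$, with all nine cells equally likely, and let $[\underline y,\overline y]=[0,12]$. The outcome is constant within each cell. A random variable in a stratum is written as the triple of its values at $D=1,2,3$.

**Table 1: Observed outcomes and conditional means along the chain**

| | Observed outcomes | $A_1$ | $A_2$ | $A_3=Y=B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|
| $Z=1$ | $(9,9,3)$ | 3 | 6 | 7 | 8 | 9 |
| $Z=2$ | $(3,3,6)$ | 1 | 2 | 4 | 7 | 10 |
| $Z=3$ | $(6,9,9)$ | 2 | 5 | 8 | 10 | 11 |

Across the three strata, $s_{2,z}$ equals $6,6,6$ and $i_{1,z}$ equals $4,4,8$. The sharp lower bound on $\mathbb E[Y(2)-Y(1)]$ is therefore $4/3$, whereas subtracting the arm-specific bounds gives only $2/3$. Table 2 shows the population that the proof constructs to attain $4/3$. Its target means come from formula (6) below.

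**Table 2: A population attaining the lower ATE bound**

| | Target means | $W_1$ | $W_2$ | $W_3$ |
|---|---|---|---|---|
| $Z=1$ | $4,6,7$ | $(9,3,0)$ | $(9,9,0)$ | $(9,9,3)$ |
| $Z=2$ | $4,6,7$ | $(3,3,6)$ | $(9,3,6)$ | $(12,3,6)$ |
| $Z=3$ | $8,8,8$ | $(6,9,9)$ | $(6,9,9)$ | $(6,9,9)$ |

In the first stratum, for instance, the target 4 lies between the means of $A_1=(9,0,0)$ and $A_2=(9,9,0)$, so $W_1=\tfrac23A_1+\tfrac13A_2$.

The third stratum shows why it is not enough to mix $A_d$ with $B_d$ separately for each $d$. That rule gives $W_1=(6,9,9)$ and $W_2=\tfrac25A_2+\tfrac35B_2=(9.6,\,9,\,5.4)$. Both means are correct, but the units with $D=3$ violate MTR.

## Proof of Lemma 1

Identify random variables that agree almost surely. Call a family of integrable random variables a *chain* if any two members satisfy $X\le X'$ or $X'\le X$. Within a chain,

$$
\mathbb EX\le\mathbb EX'\quad\Longrightarrow\quad X\le X'.
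\tag{5}
$$

Indeed, if $X'\le X$, then $X-X'$ is nonnegative with nonpositive mean, and so it vanishes.

Let $\mathcal C$ be a finite or countable chain, and let $t$ lie weakly between the means of two of its members. We insert into $\mathcal C$ a variable with mean $t$. Put

$$
X^-=\sup\{X\in\mathcal C:\mathbb EX\le t\},\qquad
X^+=\inf\{X\in\mathcal C:\mathbb EX\ge t\}.
$$

By (5), $X^-\le X^+$. Moreover, $\mathbb EX^-\le t\le\mathbb EX^+$. For finite $\mathcal C$, this holds because $X^-$ and $X^+$ belong to the sets that define them. For countable $\mathcal C$, the running maxima of the first set and the running minima of the second belong to those sets, and they converge to $X^-$ and $X^+$ in $L^1$ by monotone convergence.

Some convex combination $W$ of $X^-$ and $X^+$ therefore has mean $t$. Every member of $\mathcal C$ is at most $X^-$ or at least $X^+$, so $\mathcal C\cup\{W\}$ is again a chain.

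By (2), $Y$ and all the $A_d$ and $B_d$ form a chain. List the treatments in any order, and for each $d$ in turn insert a variable $W_d$ with mean $n_d$. All the variables so obtained form one chain, since any two are present at some finite stage. By (5), the inequalities $\mathbb EA_d\le n_d\le\mathbb EB_d$ and $n_d\le n_e$ become $A_d\le W_d\le B_d$ and $W_d\le W_e$. ■

## Proof of Proposition 1

It remains to prove sharpness. Call an array $n=(n_{e,z})$ *admissible* if it is increasing in both indices and $s\le n\le i$ entrywise.

*Every admissible array is realized by a population.* Since $a\le s$ and $i\le b$, Lemma 1 applies in each stratum $Z=z$ with targets $n_{e,z}$. Take the resulting $W_e$ as the potential outcomes $Y(e)$ of the units in that stratum. On the null set where one of the countably many inequalities fails, put $Y(e)=Y$ for all $e$. Keep $Z$, and set every potential treatment equal to $D$.

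The second part of (2) forces $Y(D)=Y$, so the observed law is reproduced. Assumptions 1, 2 and 4 hold by construction. Assumption 3 holds because the envelopes lie in $[\underline y,\overline y]$. Assumption 5 holds because $\mathbb E[Y(e)\mid Z=z]=n_{e,z}$ is increasing in $z$.

*Every endpoint comes from an admissible array.* The arrays $s$ and $i$ are increasing in the instrument by definition and in the treatment by (2). Applying (3) to the population that generated the data gives $s\le i$. Thus $s$ and $i$ are admissible, and they attain $L_d$ and $U_d$. For the ATE, take

$$
n^{\mathrm{up}}_{e,z}=\begin{cases}s_{e,z}& e\le d'\\ i_{e,z}& e>d',\end{cases}
\qquad
n^{\mathrm{low}}_{e,z}=\max\bigl(s_{e,z},\ i_{\min(e,d'),z}\bigr).
\tag{6}
$$

The first array is admissible because it switches once from $s$ up to $i$. The second is admissible because it is the maximum of $s$ and another array that is increasing in both indices and at most $i$. Their contrasts are

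$$
n^{\mathrm{up}}_{d,z}-n^{\mathrm{up}}_{d',z}=i_{d,z}-s_{d',z},
\qquad
n^{\mathrm{low}}_{d,z}-n^{\mathrm{low}}_{d',z}=\max(s_{d,z},i_{d',z})-i_{d',z}.
$$

These are the two ends of (4), so the arrays attain $U_d-L_{d'}$ and $L_{d,d'}$. Convex combinations of admissible arrays are admissible, and they give all intermediate values. ■

## Proof of Lemma 2

The property that $\mathbb E[X\mid D=e]$ is increasing in $e$ is preserved by convex combinations and by $L^1$ limits. The proof of Lemma 1 builds each $W_d$ from $Y$ and the envelopes using only these operations. ■

## Proof of Proposition 2

By MTR and cMTS, $\mathbb E[Y(d)\mid D=e,Z=z]$ is increasing in both $d$ and $e$, and it equals $m_{d,z}$ when $e=d$. Hence $m_{d,z}$ is increasing in $d$, and

$$
m_{\min(d,e),z}\le\mathbb E[Y(d)\mid D=e,Z=z]\le m_{\max(d,e),z}.
\tag{7}
$$

Averaging (7) over the law of $D$ given $Z=z$ yields $a_{d,z}\le\mathbb E[Y(d)\mid Z=z]\le b_{d,z}$. Inequalities (3) and (4) follow as before, which proves validity.

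For sharpness, replace (1) by

$$
A_d=Y-m_{D,Z}+m_{\min(d,D),Z},\qquad
B_d=Y-m_{D,Z}+m_{\max(d,D),Z}.
\tag{8}
$$

These variables are integrable, and they satisfy (2) because $m_{d,z}$ is increasing in $d$. Their means given $D=e$ and $Z=z$ are the two ends of (7), so their means given $Z=z$ are $a_{d,z}$ and $b_{d,z}$. The proof of Proposition 1 therefore applies, with the sentence on Assumption 3 omitted.

Finally, $m_{e,z}$ and both ends of (7) are increasing in $e$. Lemma 2, applied in each stratum, shows that the constructed populations also satisfy cMTS. ■

## Range of the outcome in Proposition 2

The two remarks below are not needed for the proofs above.

*Bounded outcomes.* The bounds of Proposition 2 remain sharp if Assumption 3 is added. In place of the shifts in (8), rescale toward the endpoints, as in Park (2025):

$$
A_d=\underline y+(Y-\underline y)\frac{m_{\min(d,D),Z}-\underline y}{m_{D,Z}-\underline y},
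\qquad
B_d=\overline y-(\overline y-Y)\frac{\overline y-m_{\max(d,D),Z}}{\overline y-m_{D,Z}},
$$

with $0/0=1$. These envelopes lie in $[\underline y,\overline y]$, satisfy (2), and have the same cell means as (8). The same proof therefore applies.

*Infinite endpoints.* If $\mathcal Z$ is infinite and some $m_{d,Z}$ is not integrable, the endpoints may be infinite. They are still the infimum and supremum of the attainable values. To see this, let $n^0$ be the array of the population that generated the data. For each of the four extremal arrays $n$ and each $k>0$, put

$$
n^k=\max\bigl(n^0-k,\ \min(n,\,n^0+k)\bigr).
$$

This array is admissible, and the construction applies because the envelopes are integrable within each stratum. There $W_d$ and $Y$ lie in one chain, so $\mathbb E[\,|W_d-Y|\mid Z=z]=|n^k_{d,z}-\mathbb E[Y\mid Z=z]|$. Since $|n^k-n^0|\le k$, the constructed outcomes are integrable.

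As $k\to\infty$, monotone convergence gives the endpoints $L_d$, $U_d$ and $U_d-L_{d'}$. For $n=n^{\mathrm{low}}$, inequality (4) implies $0\le n^k_{d,z}-n^k_{d',z}\le n^0_{d,z}-n^0_{d',z}$, and dominated convergence gives $L_{d,d'}$.
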